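\documentclass[12pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\parskip=\medskipamount

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HS}{\mathrm{HS}}

\allowdisplaybreaks[1]

\title[Approximate Decomposability]{On the Approximate Decomposability of Positive Maps and the Entanglement Test of Free Convolution Semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\Lambda:M_n\to B(H)$ be a unital positive map. We show that there is a unital decomposable map $\Lambda'$ with $\int_{U(n)}\|(\Lambda-\Lambda')(u)\xi\|^2du\leq 192/n$ for every unit vector $\xi$. If $\Lambda$ is $k$-positive with $2\leq k\leq n$, then $\Lambda'$ may be taken completely positive and the bound improves to $8/(kn)$. The maps that Collins, Hayden and Nechita built from free convolution semigroups show that these orders are optimal for $k\leq n/100$. As a consequence, for random induced states on $\C^d\otimes\C^d$ with $d\to\infty$, no deterministic family of positive maps of total output dimension $e^{o(d^2)}$ has a better entanglement threshold than the partial transpose. We also answer a question of those authors by proving that their free test is equivalent to the $k$-reduction criterion.
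\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ be a compactly supported probability measure on $\mathbb{R}$, with free convolution semigroup $\{\mu_t\}_{t\geq1}$ \cite{NS}. Williams \cite{Wi} proved that $\supp(\mu_t)$ is Hausdorff continuous for $t>1$. The application he pointed to is an entanglement test of Collins, Hayden and Nechita \cite{CHN}, in which the positivity of a linear map is read off from these supports. We ask how strong that test is, and how much stronger any test by positive maps could be.

A linear map $\Lambda:M_n\to B(H)$ is \textit{$k$-positive} if $\Lambda\otimes\id_{M_k}$ is positive. It is \textit{decomposable} if $\Lambda(a)=\Psi_1(a)+\Psi_2(a^{T})$ with $\Psi_1,\Psi_2$ completely positive. A state $\rho$ on $\C^n\otimes\C^d$ has \textit{Schmidt number} at most $k$ if it is a mixture of vectors of tensor rank at most $k$, and it is \textit{entangled} if its Schmidt number exceeds $1$. We say that $\Lambda$ \textit{detects} $\rho$ if $(\Lambda\otimes\id)(\rho)$ is not positive. The Schmidt number exceeds $k$ exactly when some $k$-positive map detects $\rho$ \cite{HHH,TH}. A decomposable map can detect $\rho$ only if the partial transpose $\rho^\Gamma$ fails to be positive.

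For $n,m\geq2$, all positive maps $M_n\to M_m$ are decomposable if and only if $nm\leq6$ \cite{St,Ch,Wo}. In high dimension the two classes are known to be far apart in several senses. The decomposable maps fill a vanishing fraction of the volume \cite{SWZ}, and it takes at least $\exp(cn^3/\log n)$ positive maps on $M_n$ to detect all robustly entangled states on $\C^n\otimes\C^n$ \cite{AS}.

We prove that the two classes nevertheless merge on typical inputs. For a linear map $\Delta:M_n\to B(H)$, set
$$\|\Delta\|_2^2:=\sup_{\|\xi\|=1}\int_{U(n)}\|\Delta(u)\xi\|^2\,du,$$
where $du$ is the Haar probability measure. The identity and the transpose have norm $1$.

\begin{theorem}\label{MainT}
Let $1\leq k\leq n$, let $H$ be any Hilbert space, and let $\Lambda:M_n\to B(H)$ be unital and $k$-positive.
\begin{enumerate}
\item If $k=1$, there is a unital decomposable map $\Lambda'$ with $\|\Lambda-\Lambda'\|_2^2\leq192/n$.
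\item If $k\geq2$, there is a unital completely positive map $\Lambda'$ with $\|\Lambda-\Lambda'\|_2^2\leq8/(kn)$.
\end{enumerate}
Conversely, if $k\leq n/100$, there are an integer $m$ and a unital $k$-positive map $\Lambda:M_n\to M_m$ such that $\|\Lambda-\Lambda'\|_2^2\geq1/(64kn)$ for every unital decomposable $\Lambda'$.
\end{theorem}

The maps in the converse are random matrix models of the maps of \cite{CHN}. Up to a constant, then, free convolution semigroups produce the least decomposable maps there are for this norm.

Theorem \ref{MainT} controls the spectrum produced by an arbitrary positive map on a matrix with random eigenvectors. Throughout, $K$ is an absolute constant whose value may change.

\begin{theorem}\label{RandomT}
Let $X\in M_n\otimes M_d$ be a random self-adjoint matrix whose law is invariant under conjugation by $U(nd)$. Let $\Lambda:M_n\to M_m$ be a deterministic unital $k$-positive map, $1\leq k\leq n$. With probability at least $1-e^{-d}$, the spectrum of $(\Lambda\otimes\id)(X)$ lies within distance
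$$\frac{K\|X\|}{\sqrt{kn}}\sqrt{1+\frac{\log m}{d}}$$
of the convex hull of the spectra of $X$ and $X^\Gamma$. If $k\geq2$, the spectrum of $X^\Gamma$ may be omitted.
\end{theorem}

The standard example is the \textit{random induced state} $\rho_{d,s}$ on $\C^d\otimes\C^d$, the marginal of a uniformly distributed unit vector in $\C^d\otimes\C^d\otimes\C^s$. It is typically entangled for $s$ up to a constant multiple of $d^3$ \cite{ASY}. The transpose stops detecting it much earlier, at $s\sim4d^2$ \cite{Au}. Other positive maps have been analyzed individually or in special families \cite{BN,JLN,ANV,Ne}. The following result treats all of them.

\begin{corollary}\label{InducedC}
Suppose that $d\to\infty$ and $s/d^2\to c<\infty$. For each $d$, fix a deterministic family of positive maps $\Lambda_\alpha:M_d\to M_{m_\alpha}$ with $\log\sum_\alpha m_\alpha=o(d^2)$. If $c>4$, then with probability tending to $1$ none of them detects $\rho_{d,s}$. If the maps are $2$-positive, the same holds for $c>1$.
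\end{corollary}

Finally, we return to the free test itself. Let $x$ be the identity function in $L^\infty(\mu)$, regarded as an element of the tracial free product $M_n*L^\infty(\mu)$. Define $\Phi_\mu(E_{ij}):=E_{1i}xE_{j1}$ on the matrix units. Let $K^{free}_{n,k,d}$ be the set of states on $\C^n\otimes\C^d$ that are detected by no $\Phi_\mu$ with $\supp(\mu_{n/k})\subset[0,\infty)$. Question 3.10 of \cite{CHN} asks for a description of this set, and whether it can equal the set of states of Schmidt number at most $k$.

\begin{theorem}\label{FreeT}
For $1\leq k\leq n$ and $d\geq1$,
$$K^{free}_{n,k,d}=\{\rho:\ \rho\leq k\,I_n\otimes(\Tr_n\otimes\id)(\rho)\}.$$
This is the set of states of Schmidt number at most $k$ if and only if either $k\geq\min(n,d)$, or $n=2$ and $d\leq3$.
\end{theorem}

The inequality on the right is the \textit{$k$-reduction criterion} \cite{HH,TH}. For $k=1$, this criterion was obtained as a limit of free tests in \cite[Theorem 3.8]{CHN}. The new point is that no choice of $\mu$ detects more.

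\section{Preliminaries}

We write $\Tr$, $\Tr_n$ and $\Tr_m$ for the unnormalized traces on $M_n\otimes M_m$, $M_n$ and $M_m$. The operator norm is $\|\cdot\|$ and the Hilbert--Schmidt norm is $\|\cdot\|_{\HS}$. We identify $b\in M_m$ with $I_n\otimes b$. For $y=\sum E_{ij}\otimes y_{ij}$, put
$$\T(y):=\sum_i y_{ii},\qquad y^\Gamma:=\sum_{i,j}E_{ji}\otimes y_{ij}.$$
Both maps commute with left and right multiplication by $M_m$, and $\Tr[y^\Gamma z]=\Tr[yz^\Gamma]$. Moreover,
\begin{equation}\label{basic}
\T(y^\Gamma)=\T(y),\qquad \T((y^\Gamma)^2)=\T(y^2),\qquad \pm P^\Gamma\leq\T(P)\ \text{ for }P\geq0.
\end{equation}
The inequality holds because the maps $a\mapsto\Tr_n(a)I_n\pm a^T$ are completely positive.

The \textit{Choi matrix} of $\Lambda:M_n\to M_m$ is $C_\Lambda:=\sum E_{ij}\otimes\Lambda(E_{ij})$, so that $\T(C_\Lambda)=\Lambda(I_n)$. The map is completely positive if and only if $C_\Lambda\geq0$. It is $k$-positive if and only if $\langle\zeta,C_\Lambda\zeta\rangle\geq0$ for all $\zeta$ of tensor rank at most $k$. It is decomposable if and only if $C_\Lambda$ lies in the convex cone
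$$\D:=\{P+Q^\Gamma:\ P,Q\geq0\}.$$
This cone is closed, since $\Tr(P+Q^\Gamma)$ bounds $P$ and $Q$. Note that $\T(D)\geq0$ for $D\in\D$. If $\Delta$ preserves adjoints, orthogonality of the entries of a Haar unitary gives
\begin{equation}\label{norm}
n\|\Delta\|_2^2=\Big\|\sum_{i,j}\Delta(E_{ij})^*\Delta(E_{ij})\Big\|=\Big\|\sum_{i,j}\Delta(E_{ij})\Delta(E_{ij})^*\Big\|=\|\T(C_\Delta^2)\|.
\end{equation}

Let $G_\mu(z)=\int(z-s)^{-1}d\mu(s)$ be the Cauchy transform and let $F_\mu=1/G_\mu$. We use subordination in the following form.

\begin{theorem}[\cite{BB}]\label{SubT}
For $t\geq1$, the function $w_t(z):=z/t+(1-1/t)F_{\mu_t}(z)$ maps $\C^+$ into itself and satisfies $F_{\mu_t}=F_\mu\circ w_t$.
\end{theorem}

GUE matrices are normalized so that their limiting spectrum is $[-2,2]$.

\begin{theorem}[\cite{CHN}, Theorems 3.2 and 4.2]\label{CHNT}
Fix $1\leq k\leq n$.
\begin{enumerate}
\item The map $\Phi_\mu$ is $k$-positive if and only if $\supp(\mu_{n/k})\subset[0,\infty)$.
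\item Let $S\in M_n\otimes M_m$ be a GUE matrix and let $a>2\sqrt{k/n}$. With probability tending to $1$ as $m\to\infty$, the matrix $a+S$ is the Choi matrix of a $k$-positive map.
\end{enumerate}
\end{theorem}

The condition on $a$ says that $\supp(\mu_{n/k})\subset(0,\infty)$ when $\mu$ is the semicircle law of mean $a$ and variance $1$. We also need two standard random matrix estimates.

\begin{theorem}\label{RMT}
\begin{enumerate}
\item (\cite{HT}, see also \cite{Pi}.) Let $a_i\in M_m$ satisfy $\sum a_i^*a_i\leq1$ and $\sum a_ia_i^*\leq1$. Let $Y_i\in M_d$ be independent matrices of independent centered complex Gaussians of variance $1/d$. Then
$$\E\Big\|\sum a_i\otimes Y_i\Big\|\leq K\sqrt{1+(\log m)/d}.$$
\item (\cite{MM}.) If $U\in U(N)$ is Haar distributed and $f$ is $L$-Lipschitz for $\|\cdot\|_{\HS}$, then $\mathbb{P}(f(U)\geq\E f(U)+r)\leq\exp(-Nr^2/(KL^2))$ for $r>0$.
\end{enumerate}
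\end{theorem}

\section{Main Results}

In Propositions \ref{twopos}--\ref{onepos}, $C$ is the Choi matrix of a unital positive map $M_n\to M_m$, so that $\T(C)=1$. The aim is to subtract an element of $\D$ from $C$ so that the remainder $C_0$ satisfies $\T(C_0^2)\leq L\,\T(C_0)$, with $L$ independent of $n$ and $m$. For $2$-positive maps it is enough to truncate the spectrum of $C$.

\begin{proposition}\label{twopos}
If the map is $k$-positive with $k\geq2$, there is a self-adjoint $C_0\leq C$ with $\T(C_0^2)\leq\frac{4}{k-1}\T(C_0)$.
\end{proposition}

\begin{proof}
Put $j=k-1$. Let $v_1,\dots,v_j$ be independent standard complex Gaussian vectors in $\C^n$, and let $M=j^{-1}\sum_l v_lv_l^*\otimes I_m$. Wick's formula gives $\E M=1$ and $\E[MCM]=C+\T(C)/j=C+1/j$. If $\zeta$ is a product vector and $\zeta'$ is arbitrary, then $\zeta+M\zeta'$ has tensor rank at most $k$. Therefore
$$0\leq\E\langle\zeta+M\zeta',C(\zeta+M\zeta')\rangle=\langle\zeta+\zeta',C(\zeta+\zeta')\rangle+\|\zeta'\|^2/j.$$
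Define $Z=\min(1,jC/2)$ by functional calculus, so that $j(1-Z)^2C=2Z(1-Z)^2$. Take $\zeta=e_i\otimes\xi$ and $\zeta'=-Z\zeta$, and sum over $i$. Since $\xi$ is arbitrary and $Z^3\leq Z^2$, we obtain
$$0\leq\T\big(2Z(1-Z)^2+Z^2\big)\leq\T(2Z-Z^2).$$
Now set $C_0=2Z/j$.
\end{proof}

When $k=1$ there is no room for an independent Gaussian vector. Using the same vector twice creates an extra Wick pairing, and this is where the transpose enters.

\begin{proposition}\label{wick}
For self-adjoint $\omega\in M_m$ and $y\in M_n\otimes M_m$, the matrix
$$W:=(\omega+y)^2+((y^\Gamma)^2)^\Gamma+\T(y^2)$$
satisfies $\Tr[CW]\geq0$. Its partial transpose is $W^\Gamma=(\omega+y^\Gamma)^2+(y^2)^\Gamma+\T(y^2)$.
\end{proposition}

\begin{proof}
Let $v\in\C^n$ be a standard complex Gaussian vector, and consider the self-adjoint matrix $q=\sum_{a,b}(\bar v_av_b-\delta_{ab})y_{ab}\in M_m$. By Wick's formula,
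$$\E[v_i\bar v_l\,q]=y_{il},\qquad \E[v_i\bar v_l\,q^2]=\sum_a y_{ia}y_{al}+\sum_a y_{al}y_{ia}+\delta_{il}\sum_{a,b}y_{ab}y_{ba}.$$
The last three terms are the $(i,l)$ blocks of $y^2$, $((y^\Gamma)^2)^\Gamma$ and $\T(y^2)$. Hence $W=\E[vv^*\otimes(\omega+q)^2]$. This is an average of tensor products of positive matrices, so $\Tr[CW]\geq0$. The formula for $W^\Gamma$ follows by expanding the square.
\end{proof}

The next estimate expresses the fact that the large positive parts of $Z$ and $Z^\Gamma$ cannot both carry the same self-adjoint matrix. What matters is that its constant is less than the trivial value $2$ when $\delta<1$.

\begin{proposition}\label{cubic}
Let $Z,y\in M_n\otimes M_m$ be self-adjoint, with $Z\leq1$, $Z^\Gamma\leq1$ and $\T(Z^2)\leq\delta$. Then
$$\Tr[Zy^2]+\Tr[Z^\Gamma(y^\Gamma)^2]\leq\frac{3+\delta}{2}\,\|y\|_{\HS}^2.$$
\end{proposition}

\begin{proof}
Let $Z_1$ and $Z_2$ be the positive parts of $Z$ and $Z^\Gamma$. Then $0\leq Z_i\leq1$, and $\T(Z_i^2)\leq\delta$ by \eqref{basic}. On the real Hilbert space of self-adjoint matrices, the maps
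$$A_1(z):=Z_1zZ_1,\qquad A_2(z):=(Z_2z^\Gamma Z_2)^\Gamma$$
are positive semidefinite contractions. Expanding $\Tr[(1-Z_1)y(1-Z_1)y]\geq0$ gives
$$2\Tr[Zy^2]\leq2\Tr[Z_1y^2]\leq\|y\|_{\HS}^2+\langle y,A_1y\rangle.$$
In the same way, $2\Tr[Z^\Gamma(y^\Gamma)^2]\leq\|y\|_{\HS}^2+\langle y,A_2y\rangle$. It remains to prove that $\|A_1+A_2\|\leq1+\delta$.

Let $z$ be self-adjoint, with positive and negative parts $z_\pm$. Applying \eqref{basic} to $Z_iz_\pm Z_i$ gives
$$\pm(Z_izZ_i)^\Gamma\leq\T(Z_i|z|Z_i)\leq\delta\|z\|.$$
Using this twice, $\|A_2A_1(z)\|\leq\delta^2\|z\|$ in operator norm. Thus $A_2A_1$ has spectral radius at most $\delta^2$. On the Hilbert space, this spectral radius equals $\|A_1^{1/2}A_2^{1/2}\|^2$. We conclude that
$$\|A_1+A_2\|=\left\|\begin{pmatrix}A_1&A_1^{1/2}A_2^{1/2}\\A_2^{1/2}A_1^{1/2}&A_2\end{pmatrix}\right\|\leq1+\delta.$$
\end{proof}

We now replace spectral truncation by a weighted projection. For a positive definite $\omega\in M_m$ and $\epsilon\geq0$, let $Z=Z(\omega,\epsilon)$ minimize
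\begin{equation}\label{min}
\Tr[\omega(1-Z)^2]\qquad\text{over}\qquad Z\in\epsilon C-\D.
\end{equation}
As a function of $D=\epsilon C-Z\in\D$, this quantity is strictly convex and coercive, locally uniformly in $(\omega,\epsilon)$. So the minimizer exists, is unique, and depends continuously on $(\omega,\epsilon)$. Since $\T(D)\geq0$ on $\D$, we have
\begin{equation}\label{easy}
\T(Z)\leq\epsilon,\qquad Z(\omega,0)=0.
\end{equation}
Define
$$B=B(\omega,\epsilon):=\T(Z^2)-6\,\T(Z)\in M_m.$$

\begin{proposition}\label{weighted}
If $\epsilon\leq1/32$ and $B\leq1/64$, then $\Tr_m[B\omega^2]\leq0$.
\end{proposition}

\begin{proof}
The hypotheses and \eqref{easy} give
\begin{equation}\label{apriori}
\T(Z)\geq-\frac1{384},\qquad \T(Z^2)\leq\delta:=\frac{13}{64}.
\end{equation}
Write $\epsilon C=Z+P+Q^\Gamma$ with $P,Q\geq0$, and put
$$y:=-\tfrac12(\omega Z+Z\omega),\qquad R:=\omega+y=\tfrac12\big(\omega(1-Z)+(1-Z)\omega\big).$$
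The gradient of \eqref{min} with respect to $D$ is $2R$. By minimality, $\Tr[RD']\geq0$ for all $D'\in\D$, and $\Tr[R(P+Q^\Gamma)]=0$. That is,
\begin{equation}\label{slack}
R\geq0,\qquad R^\Gamma\geq0,\qquad RP=0,\qquad R^\Gamma Q=0.
\end{equation}
The identity $1-Z=2\int_0^\infty e^{-s\omega}Re^{-s\omega}ds$ and its partial transpose now show that $Z\leq1$ and $Z^\Gamma\leq1$.

Let $W$ be the matrix of Proposition \ref{wick} for this $\omega$ and $y$. Then
\begin{equation}\label{three}
0\leq\epsilon\Tr[CW]=\Tr[ZW]+\Tr[PW]+\Tr[QW^\Gamma].
\end{equation}
By \eqref{basic}, $W\leq R^2+2\T(y^2)$ and $W^\Gamma\leq(R^\Gamma)^2+2\T(y^2)$. Since $\T(P)+\T(Q)=\epsilon-\T(Z)$, it follows from \eqref{slack} that
$$\Tr[PW]+\Tr[QW^\Gamma]\leq2\Tr_m\big[(\epsilon-\T(Z))\,\T(y^2)\big].$$
For the remaining term, note that $\Tr[Z(\omega y+y\omega)]=-2\|y\|_{\HS}^2$. Proposition \ref{cubic} then gives
$$\Tr[ZW]\leq\Tr[Z\omega^2]-2\|y\|_{\HS}^2+\frac{3+\delta}{2}\|y\|_{\HS}^2+\Tr_m[\T(Z)\T(y^2)].$$
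Insert both estimates in \eqref{three} and use \eqref{apriori}. We obtain
\begin{align*}
\Tr[Z\omega^2]&\geq\frac{1-\delta}{2}\|y\|_{\HS}^2-\Tr_m\big[(2\epsilon-\T(Z))\,\T(y^2)\big]\\
&\geq\Big(\frac{51}{128}-\frac1{16}-\frac1{384}\Big)\|y\|_{\HS}^2=\frac13\|y\|_{\HS}^2.
\end{align*}
Finally, $2\|y\|_{\HS}^2=\Tr[Z^2\omega^2]+\Tr[Z\omega Z\omega]\geq\Tr[Z^2\omega^2]$. Thus $\Tr[Z^2\omega^2]\leq6\Tr[Z\omega^2]$, as claimed.
\end{proof}

This is a single scalar inequality for each weight. To turn it into an operator inequality, we choose a weight that concentrates on the positive part of its own matrix $B$.

\begin{proposition}\label{onepos}
There is a $C_0\in C-\D$ with $\T(C_0^2)\leq192\,\T(C_0)$.
\end{proposition}

\begin{proof}
Let $\phi(s)=\min(1,\max(0,64s))$ and fix $\eta>0$. The map
$$(\omega,\epsilon)\longmapsto\Big(\eta+\phi(B(\omega,\epsilon)),\ \frac{1-\|\phi(B(\omega,\epsilon))\|}{32}\Big)$$
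is a continuous self-map of the compact convex set $\{\eta\leq\omega\leq1+\eta\}\times[0,1/32]$. By Brouwer's theorem it has a fixed point $(\omega,\epsilon)$.

If $B$ had an eigenvalue at least $1/64$ at this point, then $\epsilon=0$, and \eqref{easy} would give $B=0$, a contradiction. So Proposition \ref{weighted} applies. In terms of the eigenvalues $b_1,\dots,b_m$ of $B$, it says that
$$\sum_i b_i(\eta+\phi(b_i))^2\leq0.$$
Since $B\geq-6\epsilon\geq-1$, each negative eigenvalue contributes at least $-\eta^2$. Each positive eigenvalue contributes at least $\phi(b_i)^3/64$. Hence $\|\phi(B)\|^3\leq64m\eta^2$.

Let $\eta\downarrow0$. Then $\epsilon\to1/32$, the positive part of $B$ tends to $0$, and $Z$ stays bounded by \eqref{apriori}. A cluster point $Z$ lies in $C/32-\D$ and satisfies $\T(Z^2)\leq6\T(Z)$. Take $C_0=32Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MainT}]
Suppose first that $H=\C^m$, and let $C=C_\Lambda$. Take $C_0$ from Proposition \ref{onepos} if $k=1$ and from Proposition \ref{twopos} if $k\geq2$. Then $\T(C_0^2)\leq L\,\T(C_0)$, with $L=192$ and $L=8/k$ respectively. In particular $\T(C_0)\geq0$. Also $\T(C_0)\leq\T(C)=1$. Let $\Lambda'$ have the Choi matrix
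$$C':=(C-C_0)+\tfrac1n\,I_n\otimes\T(C_0).$$
Then $\T(C')=1$ and $C'\in\D$, with $C'\geq0$ if $k\geq2$. Moreover,
$$\T((C-C')^2)=\T(C_0^2)-\tfrac1n\T(C_0)^2\leq L.$$
By \eqref{norm}, this proves (1) and (2) in finite dimension.

For general $H$, apply this to the compressions of $\Lambda$ to the finite dimensional subspaces of $H$. The two completely positive parts of the approximants are contractions, so along a subnet they converge pointwise in the weak operator topology. The limit $\Lambda'$ is unital and of the required type. The bound $\sum_{i,j}\|(\Lambda-\Lambda')(E_{ij})\xi\|^2\leq L\|\xi\|^2$ follows from weak lower semicontinuity of the norm.

For the converse, we pair a GUE Choi matrix with the GUE matrix that defines it, as in \cite[Section 5]{CHN} and \cite{Ne}. Let $\theta=\sqrt{k/n}\leq1/10$, let $S\in M_n\otimes M_m$ be a GUE matrix, and set
$$C:=\frac{1}{3\theta n}\Big(3\theta+S-\frac1n\,I_n\otimes\T(S)\Big).$$
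Then $\T(C)=1$. All limits below are in probability as $m\to\infty$. The matrices $S^\Gamma$ and $\T(S)$ are again GUE matrices, so their norms tend to $2$. Since $3/n\leq\theta/2$, we have $3\theta nC\geq\frac52\theta+S$ with probability tending to $1$. By Theorem \ref{CHNT}(2), with probability tending to $1$, $C$ is the Choi matrix of a unital $k$-positive map $\Lambda$.

Let $\tau=\Tr/(nm)$. Then $\tau(S^2)\to1$ and $\tau(CS)\to(1-n^{-2})/(3\sqrt{kn})$. If $C'=P+Q^\Gamma$ is the Choi matrix of any unital decomposable map $\Lambda'$, then $\tau(P)+\tau(Q)=1/n$. Hence
$$\tau(C'S)\leq\frac{\max(\|S\|,\|S^\Gamma\|)}{n}\longrightarrow\frac2n\leq\frac{1}{5\sqrt{kn}}.$$
By \eqref{norm} and the Cauchy--Schwarz inequality, $\|\Lambda-\Lambda'\|_2\geq\tau((C-C')S)/\tau(S^2)^{1/2}$. Since $(1-n^{-2})/3-1/5>1/8$ for $n\geq100$, a typical $S$ with $m$ large gives the required map.
\end{proof}

We next show that the norm $\|\cdot\|_2$ controls the action of a map on a matrix with random eigenvectors. The comparison with the GUE by majorization is borrowed from \cite{ASY}.

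\begin{proposition}\label{haar}
Let $X$ be as in Theorem \ref{RandomT}. Suppose that $\Delta:M_n\to M_m$ preserves adjoints and $\Delta(I_n)=0$. With probability at least $1-e^{-d}$,
$$\|(\Delta\otimes\id)(X)\|\leq K\|X\|\,\|\Delta\|_2\sqrt{1+(\log m)/d}.$$
\end{proposition}

\begin{proof}
We may assume that $n\geq2$. Put $N=nd$. After conditioning on the spectrum, we may also assume that $X=UAU^*$ with $A$ deterministic and $U$ Haar distributed. The function $f(A):=\E\|(\Delta\otimes\id)(UAU^*)\|$ is a seminorm that vanishes on the identity and is invariant under unitary conjugation. It is therefore monotone under majorization.

Let $S\in M_N$ be a GUE matrix, and let $\lambda_1\geq\dots\geq\lambda_N$ be the expectations of its ordered eigenvalues. The partial sums $s_j=\lambda_1+\dots+\lambda_j$ are concave in $j$, with $s_0=0$ and $s_j=s_{N-j}$. The ratio $s_{\lfloor N/2\rfloor}/N$ is positive for every $N\geq2$, and it has a positive limit by Wigner's theorem. Hence $Ks_j\geq\min(j,N-j)$. On the other hand, the $j$ largest eigenvalues of the traceless part of $A$ have sum at most $2\|A\|\min(j,N-j)$. By majorization and Jensen's inequality,
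$$f(A)\leq K\|A\|\,f(\operatorname{diag}(\lambda_1,\dots,\lambda_N))\leq K\|A\|\,\E\|(\Delta\otimes\id)(S)\|.$$
Write $S=(Y+Y^*)/\sqrt2$ with $Y=n^{-1/2}\sum E_{ij}\otimes Y_{ij}$, where the $Y_{ij}$ are as in Theorem \ref{RMT}(1). That theorem and \eqref{norm} give
$$f(A)\leq K\|A\|\,\|\Delta\|_2\sqrt{1+(\log m)/d}.$$

For any $z=\sum E_{ij}\otimes z_{ij}$, we have
$$\|(\Delta\otimes\id)(z)\|\leq\Big\|\sum\Delta(E_{ij})\Delta(E_{ij})^*\Big\|^{1/2}\Big\|\sum z_{ij}^*z_{ij}\Big\|^{1/2}\leq\sqrt n\,\|\Delta\|_2\|z\|_{\HS}.$$
So $U\mapsto\|(\Delta\otimes\id)(UAU^*)\|$ is Lipschitz with constant $2\sqrt n\|A\|\|\Delta\|_2$. By Theorem \ref{RMT}(2), it exceeds its mean by more than $K\|A\|\|\Delta\|_2$ with probability at most $e^{-d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{RandomT}]
Let $\Lambda'(a)=\Psi_1(a)+\Psi_2(a^T)$ be the map given by Theorem \ref{MainT}, with $\Psi_2=0$ if $k\geq2$. Then
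$$(\Lambda'\otimes\id)(X)=(\Psi_1\otimes\id)(X)+(\Psi_2\otimes\id)(X^\Gamma),\qquad\Psi_1(I_n)+\Psi_2(I_n)=I_m.$$
So the spectrum of $(\Lambda'\otimes\id)(X)$ lies in the stated convex hull. Now apply Proposition \ref{haar} to $\Delta=\Lambda-\Lambda'$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{InducedC}]
Restrict the output of $\Lambda_\alpha$ to the range of $\Lambda_\alpha(I_d)$ and conjugate by $\Lambda_\alpha(I_d)^{-1/2}$. This makes each nonzero map unital without changing the states it detects. Let $\Lambda$ be the direct sum of these maps, and let $X=d^2\rho_{d,s}$.

Up to a scalar tending to $1$, $X$ is a Wishart matrix. For $c>1$ its extreme eigenvalues tend in probability to $(1\pm c^{-1/2})^2$, and the least eigenvalue of $X^\Gamma$ tends to $1-2/\sqrt c$ \cite{Au}. Since $\log m=o(d^2)$, the error in Theorem \ref{RandomT} tends to $0$. In both cases of the corollary, $(\Lambda\otimes\id)(X)$ is therefore positive definite with probability tending to $1$.
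\end{proof}

The last proof combines subordination with an operator inequality on the free product Hilbert space, in the spirit of Lehner's norm computations \cite{Le}.

\begin{proof}[Proof of Theorem \ref{FreeT}]
Put $\kappa=k/n$ and $t=1/\kappa$. Let $R_k(a)=k\Tr_n(a)I_n-a$. This map is $k$-positive \cite{TH}, and the $k$-reduction criterion reads $(R_k\otimes\id)(\rho)\geq0$.

The free product Hilbert space of $M_n*L^\infty(\mu)$ factors as $L^2(M_n)\otimes\mathcal K$, where $\mathcal K$ is spanned by the vacuum and the reduced words whose first letter comes from $L^\infty(\mu)$ \cite{VDN}. Identify $L^2(M_n)$ with $\C^n\otimes\C^n$, with $M_n$ acting on the first factor and the unit corresponding to $n^{-1/2}\sum e_i\otimes e_i$. Then $x=\sum E_{ij}\otimes\Phi_\mu(E_{ij})$, where $\Phi_\mu$ takes values in $B(\C^n\otimes\mathcal K)$.

Let $\Pi_0=n^{-1}\sum E_{ij}\otimes E_{ij}$ be the projection onto the unit, and let $\Pi=\Pi_0\otimes I_{\mathcal K}$. Note that $\kappa-\Pi_0$ is the Choi matrix of $R_k/n$. The range of $1-\Pi$ is spanned by the reduced words whose first letter comes from $M_n$. Therefore
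\begin{equation}\label{fock}
(1-\Pi)\,g(x)\,(1-\Pi)=\Big(\int g\,d\mu\Big)(1-\Pi),\qquad g\in L^\infty(\mu).
\end{equation}

Suppose that $\rho$ satisfies the $k$-reduction criterion and that $\supp(\mu_t)\subset[0,\infty)$. The function $w_t$ of Theorem \ref{SubT} extends analytically across $(-\infty,0)$. There it is real, has positive derivative, and tends to $-\infty$ at $-\infty$. Since $G_\mu=G_{\mu_t}\circ w_t^{-1}$ locally, $G_\mu$ extends continuously with real values to the open half-line $w_t((-\infty,0))$. By Stieltjes inversion, this half-line misses $\supp(\mu)$.

Fix $z<0$, and put $w=w_t(z)$ and $h=-F_\mu(w)$. Then $x-w$ is positive and invertible, and
$$h^{-1}=\int\frac{d\mu(s)}{s-w}>0,\qquad w=\kappa z-(1-\kappa)h.$$
By \eqref{fock}, $\|(x-w)^{-1/2}(1-\Pi)\|^2\leq h^{-1}$. Equivalently, $x-w\geq h(1-\Pi)$, that is,
$$x\geq h(\kappa-\Pi)+\kappa z.$$
So the map $a\mapsto\Phi_\mu(a)-\frac hnR_k(a)\otimes I_{\mathcal K}-\kappa z\Tr_n(a)$ has a positive Choi matrix and is completely positive. Applying it to $\rho$ gives $(\Phi_\mu\otimes\id)(\rho)\geq\kappa z$. Letting $z\uparrow0$, we see that $\Phi_\mu$ does not detect $\rho$. Thus $\rho\in K^{free}_{n,k,d}$.

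For the reverse inclusion we use the two-point measures of \cite[Section 3.3.3]{CHN}. Let $x=a-q$, where $q$ is a projection of trace $\epsilon\in(0,1)$ and $a=(\sqrt\kappa+\sqrt\epsilon)^2$. For every projection $p\in M_n$ of rank $k$, \eqref{fock} gives
$$\|pq\|\leq\|p\Pi\|+\|(1-\Pi)q\|\leq\sqrt\kappa+\sqrt\epsilon.$$
Hence $pxp\geq0$ for all such $p$, so $\Phi_\mu$ is $k$-positive. By Theorem \ref{CHNT}(1), $\supp(\mu_t)\subset[0,\infty)$.

Let $\eta\in\mathcal K$ be the unit vector proportional to the one-letter word $q-\epsilon$. Then $\langle\eta,q\eta\rangle=1-\epsilon$, and $q\eta$ lies in the range of $\Pi$. Together with \eqref{fock}, this shows that the compression of $x$ to $L^2(M_n)\otimes\eta$ is $a-\epsilon-(1-2\epsilon)\Pi_0$. This is the Choi matrix of a compression of $\Phi_\mu$, and it tends to $\kappa-\Pi_0$ as $\epsilon\downarrow0$. So every $\rho\in K^{free}_{n,k,d}$ satisfies the $k$-reduction criterion.

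It remains to decide when this criterion characterizes Schmidt number at most $k$. If $k\geq\min(n,d)$, both sets consist of all states. Assume that $k<\min(n,d)$. The examples below are unnormalized, and they extend to larger dimensions by adding zeros. Put $\psi=\sum_{i\leq k+1}e_i\otimes e_i$.

If $k\geq2$, take $\rho=\psi\psi^*+E_{11}\otimes(1-E_{11})$ on $\C^{k+1}\otimes\C^{k+1}$. Its second marginal is $\operatorname{diag}(1,2,\dots,2)$ and its first is $\operatorname{diag}(k+1,1,\dots,1)$. For a marginal $\operatorname{diag}(b_i)$, the corresponding reduction inequality is automatic on the vectors $e_i\otimes e_j$ with $i\neq j$. On the span of the $e_i\otimes e_i$ it is equivalent to $\sum b_i^{-1}\leq k$. This holds for the second marginal and fails for the first. So $\rho$ satisfies the criterion, although $(\id\otimes R_k)(\rho)$ is not positive and the Schmidt number is $k+1$.

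If $k=1$ and $n\geq3$, take $\rho=\psi\psi^*+E_{33}\otimes I_2$ on $\C^3\otimes\C^2$. It has norm $2$ and second marginal $2I_2$, so it satisfies the criterion. It is entangled because $\psi\psi^*$ is a local compression of it.

If $k=1$ and $n=2$, then $R_1$ is a unitary conjugate of the transpose. On $\C^2\otimes\C^d$, the transpose detects every entangled state exactly when $d\leq3$ \cite{Wo,HHH}.
\end{proof}

\section{Conclusion}

Neither of the main restrictions above can be dropped. First, the average in Theorem \ref{MainT} cannot be replaced by a supremum over $u$. An indecomposable map applied to a $3\times3$ corner of $M_n$ stays at a fixed operator norm distance from the decomposable maps as $n$ grows. Second, the map in Theorem \ref{RandomT} cannot be allowed to depend on $X$. The random states of \cite[Section 5]{CHN} have positive partial transpose and are detected by maps built from the same GUE matrix. Our results show that, for large $n$ and $d$ and output dimension $e^{o(nd)}$, such a correlation is unavoidable.

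The constant $192$ has not been optimized. It would be interesting to know the best constant in Theorem \ref{MainT}, and the least output dimension at which a deterministic positive map improves on the threshold $4$ of Corollary \ref{InducedC}.

\begin{thebibliography}{HHH}

\bibitem[ANV]{ANV} O. Arizmendi, I. Nechita and C. Vargas, \textit{On the asymptotic distribution of block-modified random matrices}, J. Math. Phys. \textbf{57} (2016), 015216.

\bibitem[Au]{Au} G. Aubrun, \textit{Partial transposition of random states and non-centered semicircular distributions}, Random Matrices Theory Appl. \textbf{1} (2012), 1250001.

\bibitem[AS]{AS} G. Aubrun and S. Szarek, \textit{Dvoretzky's theorem and the complexity of entanglement detection}, Discrete Anal. (2017), Paper No. 1.

\bibitem[ASY]{ASY} G. Aubrun, S. Szarek and D. Ye, \textit{Entanglement thresholds for random induced states}, Comm. Pure Appl. Math. \textbf{67} (2014), 129--171.

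\bibitem[BN]{BN} T. Banica and I. Nechita, \textit{Block-modified Wishart matrices and free Poisson laws}, Houston J. Math. \textbf{41} (2015), 113--134.

\bibitem[BB]{BB} S. T. Belinschi and H. Bercovici, \textit{Atoms and regularity for measures in a partially defined free convolution semigroup}, Math. Z. \textbf{248} (2004), 665--674.

\bibitem[Ch]{Ch} M.-D. Choi, \textit{Positive semidefinite biquadratic forms}, Linear Algebra Appl. \textbf{12} (1975), 95--100.

\bibitem[CHN]{CHN} B. Collins, P. Hayden and I. Nechita, \textit{Random and free positive maps with applications to entanglement detection}, Int. Math. Res. Not. (2017), 869--894. Numbering follows arXiv:1505.08042.

\bibitem[HT]{HT} U. Haagerup and S. Thorbj{\o}rnsen, \textit{Random matrices and $K$-theory for exact $C^*$-algebras}, Doc. Math. \textbf{4} (1999), 341--450.

\bibitem[HH]{HH} M. Horodecki and P. Horodecki, \textit{Reduction criterion of separability and limits for a class of distillation protocols}, Phys. Rev. A \textbf{59} (1999), 4206--4216.

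\bibitem[HHH]{HHH} M. Horodecki, P. Horodecki and R. Horodecki, \textit{Separability of mixed states: necessary and sufficient conditions}, Phys. Lett. A \textbf{223} (1996), 1--8.

\bibitem[JLN]{JLN} M. A. Jivulescu, N. Lupa and I. Nechita, \textit{On the reduction criterion for random quantum states}, J. Math. Phys. \textbf{55} (2014), 112203.

\bibitem[Le]{Le} F. Lehner, \textit{Computing norms of free operators with matrix coefficients}, Amer. J. Math. \textbf{121} (1999), 453--486.

\bibitem[MM]{MM} E. Meckes and M. Meckes, \textit{Spectral measures of powers of random matrices}, Electron. Commun. Probab. \textbf{18} (2013), no. 78.

\bibitem[Ne]{Ne} I. Nechita, \textit{On the separability of unitarily invariant random quantum states: the unbalanced regime}, arXiv:1802.00067.

\bibitem[NS]{NS} A. Nica and R. Speicher, \textit{On the multiplication of free $N$-tuples of noncommutative random variables}, Amer. J. Math. \textbf{118} (1996), 799--837.

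\bibitem[Pi]{Pi} G. Pisier, \textit{Random matrices and subexponential operator spaces}, Israel J. Math. \textbf{203} (2014), 223--273.

\bibitem[St]{St} E. St{\o}rmer, \textit{Positive linear maps of operator algebras}, Acta Math. \textbf{110} (1963), 233--278.

\bibitem[SWZ]{SWZ} S. Szarek, E. Werner and K. \.{Z}yczkowski, \textit{Geometry of sets of quantum maps: a generic positive map acting on a high-dimensional system is not completely positive}, J. Math. Phys. \textbf{49} (2008), 032113.

\bibitem[TH]{TH} B. Terhal and P. Horodecki, \textit{Schmidt number for density matrices}, Phys. Rev. A \textbf{61} (2000), 040301.

\bibitem[VDN]{VDN} D. Voiculescu, K. Dykema and A. Nica, \textit{Free random variables}, CRM Monograph Series 1, Amer. Math. Soc., 1992.

\bibitem[Wi]{Wi} J. D. Williams, \textit{On the Hausdorff continuity of free L\'evy processes and free convolution semigroups}, arXiv:1510.00003.

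\bibitem[Wo]{Wo} S. L. Woronowicz, \textit{Positive maps of low dimensional matrix algebras}, Rep. Math. Phys. \textbf{10} (1976), 165--183.

\end{thebibliography}

\end{document}
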